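# The Price of Dependent Subspaces in Quantization based Inner Product Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantization based inner product search (QUIP) cuts each database vector into $K$ blocks and learns one codebook per block. Its training objective treats the errors of different blocks as independent. We determine what such codes can guarantee without this assumption. For every $K$ and every rate $R$, in nats per coordinate, we find the exact minimax squared error $V_K(R)$ of the inner products in the limit of long blocks. As $K$ grows, $V_K(R)$ increases from the error of an unstructured codebook to $1/(e^{2R}-1)$, and the worst-case price of the product structure is a factor of exactly $e$. In contrast, codes whose quantizers are cell means, as in *k-Means*, lose a factor linear in $K$. A learned rotation removes the price entirely, while a data-independent rotation does not. Finally, for every fixed block length and codebook size, the many-block problem converges to the problem of unbiased quantization of one block.

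## 1 Introduction

In Maximum Inner Product Search, a query $q\in\mathbb R^d$ is scored against every vector of a database $X\subset\mathbb R^d$. The QUIP method of Guo, Kumar, Choromanski and Simcha [1] speeds this up with a *product code*. Each $x\in X$ is cut into blocks $x^{(1)},\dots,x^{(K)}\in\mathbb R^l$, where $d=Kl$. Block $k$ is replaced by a quantizer $u_x^{(k)}$ from a codebook of at most $C$ vectors. The score $q^Tx$ is then estimated by $q^Tu_x=\sum_k q^{(k)T}u_x^{(k)}$, using $K$ table lookups.

For a query distribution $\mathbf Q$ with $\Sigma_{\mathbf Q}=\mathbb E\,qq^T$, the error of the code is

$$
\mathrm{err}=\mathbb E_{q}\mathbb E_{x\in X}(q^Tx-q^Tu_x)^2=\operatorname{tr}(\Sigma_{\mathbf Q}M),\qquad M=\mathbb E_{x\in X}(x-u_x)(x-u_x)^T .
$$

In [1], the subspaces are assumed independent. The off-diagonal blocks of $M$ are then dropped, and training becomes $K$ separate *k-Means* problems. The exponential bound proved there similarly assumes that the block errors form a martingale. However, the blocks of a low-rank embedding carry overlapping information, so their errors can reinforce each other. This raises a question: *what is the best error that a product code can guarantee when its subspaces are arbitrarily dependent?*

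Our main contribution is an exact answer for long blocks. We construct codes that choose the $K$ indices of a vector jointly, so that rounding noise cancels the dependence between blocks (Sec. 3). The storage format and the query procedure are those of [1]. We prove that these codes are minimax optimal, and we determine the effects of cell means and of rotations (Sec. 4). Numerical values are given in Sec. 5.

## 2 Related works

Product quantization for search was introduced in [2]. Ge et al. [3] added a learned rotation, and Liberty et al. [4] give near-optimal rotations and segmentations in a Gaussian model. The anisotropic loss of [5] couples the assignments of different blocks. For worst-case distributions on a cube and at least one bit per coordinate, Fang et al. [6] show that product and unstructured codes have Euclidean errors within a factor of 32. Euclidean error has no cross terms between blocks. Vecchiato et al. [7] show that cross terms in the query covariance survive a randomized Hadamard transform. They decorrelate first and then rotate within groups of eigenvectors, a device that we also use in Sec. 7.4.

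Data-oblivious quantizers [8, 9, 10] and stochastic rounding [11] control inner products by being unbiased for each vector. The value $1/(e^{2R}-1)$ is the classical benchmark for unbiased additive noise [12]. Sharp limits are known for unstructured codes in matrix multiplication [13], and Harbuzova et al. [14] bound the cost of a codebook that does not depend on the query covariance. For $K=1$ and known $\mathbf Q$, our problem is the covering of an ellipsoid [15], and $V_1$ is the familiar reverse water-filling value. We know of no earlier determination of the minimax error of learned product codes for any $K\ge2$.

Several of our tools come from information theory. Correlating the noise of separate codebooks is the idea behind multiple description coding [16, 17] and multivariate compression [18]. Our assignment rule is a likelihood encoder [19]. Our lower bound adapts the converse of Ozarow [17], in the many-description form of Wang and Viswanath [20]. These works concern memoryless sources with a given law. We must handle every database, with a fixed rate in every block. Two steps make this possible: a channel for which $K$ identical blocks are the worst form of dependence (Lemma 3.2), and a partition of the database by a potential argument in the style of [21] (Lemma 7.2).

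## 3 Product codes for dependent subspaces

Logarithms are natural, $\|\cdot\|$ is the Euclidean or operator norm, and databases are finite multisets. Let $\Sigma=\mathbb E_x xx^T$ have diagonal blocks $\Sigma_1,\dots,\Sigma_K$.

Our codes imitate a Gaussian channel $x\mapsto\mathcal N(Ax,N)$, where $A=I-B$ shrinks each block. The residual of this channel has second moment $B\Sigma B+N$. Independent noise in different blocks would leave the off-diagonal blocks of $B\Sigma B$ in place. We instead take

$$
N=I-B\Sigma B ,
$$

which makes the second moment exactly $I$. Other error levels are obtained by scaling the data.

### 3.1 The rate function

The extreme case will be one coordinate of variance $t$, repeated in all $K$ blocks and shrunk by the factor $1-b$. Each output then has variance $\tau=1+(1-2b)t$, and the noise covariance has determinant $s=1-Kb^2t$. Accordingly, define

$$
\varphi_K(t)=\frac12\inf_{0\le b\le1,\ Kb^2t<1}\Big\{\ln\big(1+(1-2b)t\big)-\frac1K\ln(1-Kb^2t)\Big\}. \tag{1}
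$$

Let $\bar\varphi_K$ be the least concave majorant of $\varphi_K$ on $[0,\infty)$, and put

$$
V_K(R)=\frac1{\bar\varphi_K^{-1}(R)},\qquad V_\infty(R)=\frac1{e^{2R}-1}.
$$

These functions have an explicit parametrization. With $J=K-1$ and $y>0$, set

$$
t=\frac{y(y+1)}{y+J},\qquad b=\frac1{1+y},\qquad \tau=\frac{y^2+J}{y+J},\qquad s=b\tau. \tag{2}
$$

**Lemma 3.1.**

1. *In (2), $b$ attains the infimum in (1), and $2\varphi_K(t)=\ln\tau-\frac1K\ln s$. For $K\ge2$, the map $y\mapsto t$ is an increasing bijection of $[0,\infty)$, with $\tau\ge1/2$ and $s\ge1/K$.*
2. *The equation $2\varphi_K(t)=y^2/(y^2+J)$ has a unique positive solution $y_K$, and $y_K>1$. If $t_K$ is the corresponding $t$, then $\bar\varphi_K$ is linear on $[0,t_K]$ and equals $\varphi_K$ on $[t_K,\infty)$.*
3. *$V_K(R)$ increases to $V_\infty(R)$ as $K\to\infty$.*

*Proof.* The derivative in $b$ of the expression in (1) has the sign of $(K-2)tb^2+(1+t)b-1$. For $K=1$ this is $(tb-1)(1-b)$. Hence $\varphi_1(t)=\frac12\ln\max(1,t)$, and the first two claims hold with $t_1=e$.

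For $K\ge2$, the polynomial increases in $b\ge0$ and vanishes at (2). The bounds follow from $2y^2+J\ge y$ and $1/s=1+Ky/(y^2+J)\le1+K/2$. Differentiating (1) at its minimizer gives

$$
2\varphi_K'(t)=\frac{1-b}{\tau}=\frac{y(y+J)}{(1+y)(y^2+J)},\qquad 2t\varphi_K'(t)=\frac{y^2}{y^2+J}.
$$

Thus $\varphi_K''$ has the sign of $J^2+2Jy-2Jy^3-y^4$. This polynomial has one positive root, which is at least 1. So $t\varphi_K'-\varphi_K$ increases from zero up to that root and then decreases to $-\infty$. Its unique positive zero lies in the concave part of $\varphi_K$ and maximizes $\varphi_K(t)/t$. This proves the second claim.

Finally, (1) is nondecreasing in $K$. Feasibility forces $bt\le\sqrt{t/K}$, and $b=0$ is always feasible. Therefore $\ln(1+t-2\sqrt{t/K})\le2\varphi_K(t)\le2\bar\varphi_K(t)\le\ln(1+t)$. ∎

Write $R_K=\varphi_K(t_K)$. The lemma gives

$$
V_K(R)=\frac{\varphi_K(t)}{Rt},\qquad\text{where } t=\max\{t_K,\varphi_K^{-1}(R)\}. \tag{3}
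$$

### 3.2 Cancelling the cross terms

Codewords will be drawn from $\mathcal N(0,T)$ with $T$ block diagonal. For a set $S$ of blocks, let a subscript $S$ denote restriction to those blocks. The information that they must carry about $x$ is

$$
\mathrm{KL}_S(x)=\mathrm{KL}\big(\mathcal N((Ax)_S,N_S)\,\big\|\,\mathcal N(0,T_S)\big).
$$

Let $K\ge2$. Regard $b,\tau,s$ in (2) as functions of $t$, and apply them to matrices through their eigenvalues. Define

$$
B=\bigoplus_k b(\Sigma_k),\qquad A=I-B,\qquad N=I-B\Sigma B,\qquad T=\bigoplus_k\tau(\Sigma_k), \tag{4}
$$

and let $\Omega_k=(I-b(\Sigma_k))^2\,\tau(\Sigma_k)^{-1}$. The next bound does not involve the off-diagonal blocks of $\Sigma$.

**Lemma 3.2.** *We have $I/K\preceq N\preceq I$, $T\succeq I/2$ and $0\preceq\Omega_k\preceq3(I+\Sigma_k)^{-1}$. For every $x$ and $S$,*

$$
\mathrm{KL}_S(x)\le\sum_{k\in S}\Big[\operatorname{tr}\varphi_K(\Sigma_k)+\tfrac12\big(x^{(k)T}\Omega_kx^{(k)}-\operatorname{tr}\Omega_k\Sigma_k\big)\Big].
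$$

*Proof.* Cauchy–Schwarz gives $\Sigma\preceq K\bigoplus_k\Sigma_k$, so $N\succeq\bigoplus_k s(\Sigma_k)\succeq I/K$. Also

$$
\tau=(1-b)^2t+(1-b^2t), \tag{5}
$$

so $(1-b)^2(1+t)/\tau\le1/\tau+1\le3$.

By (5), $\operatorname{tr}(T_k^{-1}N_k)-l=-\operatorname{tr}\Omega_k\Sigma_k$. The formula for the divergence of two Gaussians therefore reads

$$
2\,\mathrm{KL}_S(x)=\sum_{k\in S}\big[x^{(k)T}\Omega_kx^{(k)}-\operatorname{tr}\Omega_k\Sigma_k+\ln\det\tau(\Sigma_k)\big]-\ln\det N_S .
$$

Let $W_k$ be the $k$th block row of $B\Sigma^{1/2}$. Then $\det N_S=\det(I-\sum_{k\in S}W_k^TW_k)$. The last matrix is the average of the matrices $I-KW_k^TW_k$, $k\in S$, and $K-|S|$ copies of $I$. All of these are positive definite, since $I-KW_kW_k^T=s(\Sigma_k)$. Concavity of $\ln\det$ gives

$$
\ln\det N_S\ge\frac1K\sum_{k\in S}\ln\det s(\Sigma_k).
$$

Substituting this and using Lemma 3.1 proves the claim. ∎

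## 4 Theoretical analysis

We now state the results. Their proofs are in the appendix.

**Definition 4.1.** A database is *balanced* if $\|x^{(k)}\|^2\le l$ for all $x$ and $k$.

This includes all databases of norm at most $\sqrt d$ that are 1-balanced in the sense of [1]. For radius $r$, all errors below are multiplied by $r^2/d$. Queries are normalized by $\mathbb E\|q\|^2=1$.

**Definition 4.2.** With suprema over balanced databases and infima over product codes, let

$$
D(K,l,C)=\sup_{X,\mathbf Q}\ \inf_{\text{code}}\ \operatorname{tr}(\Sigma_{\mathbf Q}M),\qquad D^*(K,l,C)=\sup_X\ \inf_{\text{code}}\ \|M\| .
$$

In $D$, the codebooks and assignments may use full knowledge of the query distribution. In $D^*$, one deterministic code must serve every unit query, including queries chosen after seeing the code. Clearly $D\le D^*$.

In Theorems 4.1–4.3, $K$ and $R>0$ are fixed, $C=\lfloor e^{Rl}\rfloor$, and $l\to\infty$.

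**Theorem 4.1.** *For every $K\ge1$,*

$$
\lim D(K,l,C)=\lim D^*(K,l,C)=V_K(R).
$$

For example,

$$
V_1(R)=\begin{cases}1/(2eR),&R\le\frac12,\\ e^{-2R},&R\ge\frac12,\end{cases}
\qquad
V_2(R)=\begin{cases}(0.201\ldots)/R,&R\le R_2=0.398\ldots,\\ (e^{4R}-1)^{-1/2},&R\ge R_2.\end{cases}
$$

The ratio $V_\infty/V_1$ is less than $e$ and tends to $e$ as $R\to0$. Lemma 3.1 therefore gives the price of the product structure:

$$
\sup_{K,R}\ \frac{V_K(R)}{V_1(R)}=e .
$$

Next, call a code a *centroid code* if every quantizer is the mean of the blocks assigned to it. The assignments may be arbitrary. This is the condition under which [1, Lemma 3.1] proves unbiasedness on average over the database, and both QUIP-cov variants satisfy it. Let $D_{\rm cen}$ be $D$ restricted to centroid codes.

**Theorem 4.2.**

$$
K\,V_1(2R)\le\liminf D_{\rm cen}(K,l,C)\le\limsup D_{\rm cen}(K,l,C)\le K\,V_1(R).
$$

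So the centroid condition costs a factor of order $K$, and no choice of assignments can repair it.

Before chunking, [1] applies a random permutation or rotation. We next allow an orthogonal map $O$ to be applied to both data and queries.

**Theorem 4.3.** *Consider all databases in the ball of radius $\sqrt d$.*

*(a) Every such database has an orthogonal map $O$ and a product code for $OX$ with $\|M\|\le V_1(R)+o(1)$, uniformly in $X$. In the worst case, even an unstructured codebook of size $C^K$ that knows $\mathbf Q$ has error at least $V_1(R)-o(1)$.*

*(b) Let $K\ge2$, and let $O$ have any distribution fixed in advance of the data. There are $X$ and $\mathbf Q$ such that, with probability $1-o(1)$, every product code for $OX$ has*

$$
\mathrm{err}\ge V_\infty(R)-c_RK^{-1/5}-o(1),
$$

*where $c_R$ depends only on $R$. There are also $X$ and $\mathbf Q$ such that, with probability $1-o(1)$, every centroid code for $OX$ has $\mathrm{err}\ge cKe^{-4R}$, where $c>0$ is universal.*

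The large-$K$ limit also has a description that needs no long blocks. Call a random one-block code *pointwise unbiased* if $\mathbb E\,u_x=x$ for every $x\in X$. Both its codebook and its assignment may be random. Let $D_{\rm unb}(l,C)$ be defined like $D(1,l,C)$, using the expected error of such codes.

**Theorem 4.4.** *For all $l\ge1$ and $C\ge2$,*

$$
\sup_K D(K,l,C)=\lim_{K\to\infty}D(K,l,C)=D_{\rm unb}(l,C).
$$

Thus, with many blocks, dependence costs exactly as much as requiring unbiasedness for each individual vector.

## 5 Numerical results

The table evaluates (3) and the lower bound of Theorem 4.2. The entries are worst-case limits, not measurements on data. Half a bit per coordinate with $K=64$ is approximately the setting of the 512-bit ImageNet experiment in [1].

| $K$ | 1 | 2 | 8 | 64 | $\infty$ |
|---|---|---|---|---|---|
| $V_K$ at 1 bit per coordinate | 0.250 | 0.258 | 0.276 | 0.302 | 0.333 |
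| $V_K$ at ½ bit per coordinate | 0.531 | 0.581 | 0.694 | 0.837 | 1 |
| Centroid lower bound at ½ bit | 0.25 | 0.5 | 2 | 16 | $\infty$ |
| $\lim_{R\to0}R\,V_K(R)$ | 0.184 | 0.201 | 0.244 | 0.319 | 0.5 |

## 6 Conclusion

We have determined the minimax inner product error of product codes with arbitrarily dependent subspaces. The product structure costs at most a factor $e$, and this is sharp, whereas the centroid condition costs a factor of order $K$.

Our construction is information-theoretic: its assignment step weighs all $C^K$ index tuples. An efficient assignment rule attaining $V_K$ remains open. So does an analogue for recall, since part of the loss in Theorem 4.2 is a shrinkage of scores, which need not change their order.

## 7 Appendix

### 7.1 Building the code - upper bound in Theorem 4.1

Here we prove the upper bound for $K\ge2$. For $K=1$ it follows from the construction in Sec. 7.4. The first lemma, valid for all $K\ge1$, turns a Gaussian channel into a product code.

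**Lemma 7.1.** *Fix $K$, $\Lambda\ge1$ and $R>\delta>0$, and let $l$ be sufficiently large. Let $X$ have second moment $\Sigma$ and satisfy $\|x\|^2\le\Lambda d$. Let $0\preceq A\preceq I$ and $0\prec N\preceq\Lambda I$, and let $T\succeq I/\Lambda$ be block diagonal. Suppose that*

$$
\mathrm{KL}_S(x)\le|S|\,l\,(R-\delta)\quad\text{for all } x\in X \text{ and all nonempty } S .
$$

*Then $X$ has a product code with at most $e^{Rl}$ quantizers per block and*

$$
M\preceq(I-A)\Sigma(I-A)+N+\delta I .
$$

*Proof.* If $|X|\le e^{Rl}$, store $X$ exactly. Assume otherwise. Below, $c>0$ depends only on the fixed parameters and may change from line to line.

*A typical set.* Fix $x$. Let $P=\mathcal N(Ax,N)$ and $P_0=\mathcal N(0,T)$. Let $w=dP/dP_0$, and let $w_S$ be the density ratio of their $S$-marginals. Put $\theta_S=|S|l(R-\delta/2)$ and

$$
\mathcal G=\{z:\ \|z-x\|^2\le16\Lambda d,\ \ \ln w_S(z_S)\le\theta_S\text{ for all nonempty }S\}.
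$$

Under $P$, write $z_S=(Ax)_S+N_S^{1/2}g$ with $g$ standard Gaussian. Then

$$
\ln w_S(z_S)=\mathrm{KL}_S(x)+\tfrac12(g^TFg-\operatorname{tr}F)+v^Tg,
$$

where $F=N_S^{1/2}T_S^{-1}N_S^{1/2}-I$ and $v=N_S^{1/2}T_S^{-1}(Ax)_S$. We have $\|F\|\le\Lambda^2$ and $\|v\|^2\le\Lambda^4d$. The Chernoff bounds for Gaussians and for weighted sums of their squares give $P(\mathcal G^c)\le e^{-cl}$.

*Random codebooks.* In block $k$, draw $C'=\lfloor e^{Rl}\rfloor-1$ independent codewords from $\mathcal N(0,T_k)$, and add the zero vector. The same codebooks serve all $x$. For a tuple $\mathbf i\in[C']^K$, let $U_{\mathbf i}$ be the concatenated codeword. Define the random measure

$$
\nu_x=(C')^{-K}\sum_{\mathbf i}w(U_{\mathbf i})\,\mathbf 1_{\mathcal G}(U_{\mathbf i})\,\delta_{U_{\mathbf i}} .
$$

Let $|f|\le1$ on $\mathcal G\cup\{0\}$, and put $\psi=fw\mathbf 1_{\mathcal G}$. Then $\mathbb E\,\nu_x(f)=\int_{\mathcal G}f\,dP$.

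Tuples that agree in no block give independent terms. The fraction of pairs that agree exactly on $S\neq\emptyset$ is at most $(C')^{-|S|}$. Since $P_0$ is a product over blocks, such a pair has

$$
\mathbb E\,\psi(U_{\mathbf i})\psi(U_{\mathbf i'})=\mathbb E_{P_0}\big(\mathbb E_{P_0}[\psi\mid z_S]\big)^2\le\mathbb E_{P_0}\big[w_S^2\,\mathbf 1\{w_S\le e^{\theta_S}\}\big]\le e^{\theta_S}.
$$

Hence $\operatorname{Var}\nu_x(f)\le\sum_{S\ne\emptyset}(C')^{-|S|}e^{\theta_S}\le e^{-cl}$.

*Assignment.* Let $p_x=\nu_x/\nu_x(1)$, or let $p_x$ be the point mass at 0 if $\nu_x(1)=0$. In both cases $|p_x(f)-\nu_x(f)|\le|1-\nu_x(1)|$. Applying the variance bound to $f$ and to 1 gives

$$
\mathbb E\Big|p_x(f)-\int_{\mathcal G}f\,dP\Big|\le e^{-cl}.
$$

Take $f(z)=(x-z)_i(x-z)_j/(16\Lambda d)$. By Cauchy–Schwarz, $\int_{\mathcal G^c}|f|\,dP\le e^{-cl}$.

Now draw $u_x\sim p_x$ independently over $x$. Given the codebooks, each entry of $M$ has standard deviation at most $16\Lambda d/\sqrt{|X|}\le e^{-cl}$. So each entry of $M-(I-A)\Sigma(I-A)-N$ has expected absolute value at most $e^{-cl}$. The expected operator norm of this matrix is at most $d^2e^{-cl}<\delta$, and some outcome gives the required code. ∎

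Lemma 3.2 controls the rate on average over $x$, while Lemma 7.1 needs it for each $x$. We bridge this gap by partitioning the database. For a cell $Y\subseteq X$, define $\Sigma_{Y,k}$ and $\Omega_{Y,k}$ as in Sec. 3.2, using the second moment of $Y$. For $x\in Y$, put

$$
\mathrm{dev}_k(x)=\frac1l\big(x^{(k)T}\Omega_{Y,k}x^{(k)}-\operatorname{tr}\Omega_{Y,k}\Sigma_{Y,k}\big).
$$

**Lemma 7.2.** *Suppose $\|x^{(k)}\|^2\le t_0l$ for all $x$ and $k$. For every $\eta>0$ there is a partition with $\mathbb E_{x\in X}|\mathrm{dev}_k(x)|\le\eta$ for all $k$, whose number of cells is bounded in terms of $K,t_0,\eta$ only.*

*Proof.* Consider the potential

$$
\Psi=\sum_Y\frac{|Y|}{|X|}\sum_k\frac1l\ln\det(I+\Sigma_{Y,k})\ \in\ [0,K\ln(1+t_0)].
$$

By concavity, refining the partition does not increase the contribution of any block. Start with one cell. If the conclusion fails for some $k$, split each cell $Y$ according to whether $\mathrm{dev}_k\ge0$. Let the nonempty parts be $Y_\pm$, with relative sizes $p_\pm$, and put

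$$
\Delta_\pm=(I+\Sigma_{Y,k})^{-1/2}(\Sigma_{Y_\pm,k}-\Sigma_{Y,k})(I+\Sigma_{Y,k})^{-1/2}.
$$

Then $\sum_\pm p_\pm\Delta_\pm=0$. Since $0\preceq\Omega_{Y,k}\preceq3(I+\Sigma_{Y,k})^{-1}$,

$$
\mathbb E_{x\in Y}|\mathrm{dev}_k|=\frac1l\sum_\pm p_\pm\big|\operatorname{tr}\Omega_{Y,k}(\Sigma_{Y_\pm,k}-\Sigma_{Y,k})\big|\le\frac3l\sum_\pm p_\pm\operatorname{tr}|\Delta_\pm| .
$$

Let $\chi(u)=u-\ln(1+u)$. This function is convex, increases for $u\ge0$, and satisfies $\chi(u)\ge\chi(|u|)$ for $u>-1$. Within $Y$, the term of block $k$ drops by

$$
-\frac1l\sum_\pm p_\pm\ln\det(I+\Delta_\pm)=\frac1l\sum_\pm p_\pm\operatorname{tr}\chi(\Delta_\pm).
$$

Jensen's inequality over cells, parts and eigenvalues shows that $\Psi$ drops by at least $\chi(\eta/3)$. So there are at most $K\ln(1+t_0)/\chi(\eta/3)$ rounds, and each at most doubles the number of cells. ∎

*Proof of the upper bound.* Choose $t_0>0$ and $R'$ with $\bar\varphi_K(t_0)<R'<R$. Scale the balanced database by $\sqrt{t_0}$, and apply Lemma 7.2 with a small $\eta$. Call $x$ *good* if $\mathrm{dev}_k(x)\le\sqrt\eta$ for all $k$. At most a fraction $K\sqrt\eta$ of the vectors are not good.

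In each cell $Y$, use the channel (4) built from the second moment $\Sigma_Y$ of the whole cell. Jensen's inequality gives $\operatorname{tr}\varphi_K(\Sigma_{Y,k})\le l\bar\varphi_K(t_0)$. By Lemma 3.2, for small $\eta$ every good vector satisfies

$$
\mathrm{KL}_S(x)\le|S|\,l\,\big(\bar\varphi_K(t_0)+\sqrt\eta/2\big)\le|S|\,l\,(R'-\eta).
$$

Apply Lemma 7.1 at rate $R'$ to the good vectors of $Y$. Since $\sum_{x\text{ good}}xx^T\preceq|Y|\Sigma_Y$, we obtain

$$
\sum_{x\in Y\text{ good}}(x-u_x)(x-u_x)^T\preceq|Y|\,(B\Sigma_YB+N+\eta I)=|Y|(1+\eta)I .
$$

For the remaining vectors, use $A=I$, $N=(t_0/R')I$ and $T=N+t_0I$. Then $\mathrm{KL}_S(x)\le\frac12|S|l\ln(1+R')\le\frac12|S|lR'$. Lemma 7.1 encodes them at rate $R'$ with error matrix at most $(t_0/R'+\eta)I$.

In each block, take the union of all these codebooks. Their number is bounded independently of $l$ and $X$, so the union has at most $C$ elements for large $l$. The resulting code has

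$$
\|M\|\le1+\eta+K\sqrt\eta\,(t_0/R'+\eta).
$$

Undoing the scaling and letting $\eta\to0$ gives $\limsup D^*\le1/t_0$. Finally, let $t_0$ increase to $\bar\varphi_K^{-1}(R)$. ∎

### 7.2 Repeated blocks - lower bound in Theorem 4.1

We use three standard facts about differential entropy in $\mathbb R^m$. For every $v>0$ and every estimator $f$,

$$
h(W\mid Y)\le\frac m2\ln(2\pi v)+\frac{\mathbb E\|W-f(Y)\|^2}{2v}. \tag{6}
$$

Consequently, if $Y$ takes at most $C$ values,

$$
\mathbb E\|W-f(Y)\|^2\ge\frac m{2\pi e}\,e^{2(h(W)-\ln C)/m}. \tag{7}
$$

For independent $W$ and $G$, the entropy power inequality states that $e^{2h(W+G)/m}\ge e^{2h(W)/m}+e^{2h(G)/m}$.

*A discretized ball.* Tile $\mathbb R^m$ by cubes of side $1/m$ centered at the points of $\frac1m\mathbb Z^m$. Let $Z$ be uniform on the union of the cubes inside the ball of radius $\sqrt{\lambda m}$, and let $Z^\circ$ be the center of its cube. Then $Z^\circ$ is uniform on a finite set, and $\mathbb E[Z\mid Z^\circ]=Z^\circ$. For $\lambda$ bounded away from zero, symmetry and the volume of the ball give

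$$
\mathbb E\,ZZ^T\preceq\lambda I,\qquad h(Z)\ge\frac m2\ln(2\pi e\lambda)-o(m). \tag{8}
$$

Our hard databases are images of $Z^\circ$ under linear maps of bounded norm. Since $\|Z-Z^\circ\|\le m^{-1/2}$, replacing $Z^\circ$ by $Z$ in the residual changes $\sqrt{\mathrm{err}}$ by $o(1)$. We make this replacement throughout.

*The instance.* Take $t$ from (3), with parameter $y>1$, and write $\varphi=\varphi_K(t)\ge R$. Put $m=\lceil Rl/\varphi\rceil\le l$ and $\lambda=t$. The database consists of the vectors $(Z^\circ,\dots,Z^\circ)$, each block padded with zeros to length $l$.

Scaling by $\sqrt{l/(mt)}$ makes this database balanced, and $l/(mt)\to V_K(R)$. So it suffices to prove $\mathrm{err}\ge1-o(1)$ before scaling.

Let $v$ be a uniform unit vector in $\mathbb R^m$. With probability $1/y$ the query is $(v,\dots,v)/\sqrt K$. Otherwise it is $v$ placed in one uniformly random block.

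Fix any code, with indices $c=(c_1,\dots,c_K)$. Let $u_k$ be the first $m$ coordinates of the $k$th quantizer, and let $r_k=Z-u_k$. Write $\bar u$ and $\bar r$ for averages over $k$. Then

$$
\mathrm{err}=\frac K{ym}\,\mathbb E\|\bar r\|^2+\frac{1-1/y}{Km}\sum_k\mathbb E\|r_k\|^2. \tag{9}
$$

*The entropy bound.* Let $Z'=Z+G$, where $G\sim\mathcal N(0,\sigma^2I)$ is independent of $Z$ and $\sigma^2=t/(y^2-1)$. Since $\sum_kH(c_k\mid Z')\ge H(c\mid Z')\ge I(c;Z\mid Z')$,

$$
\begin{aligned}
K\ln C&\ge\sum_kI(c_k;Z')+I(c;Z\mid Z')\\
&=(K-1)h(Z')+h(Z)+h(G)-\sum_kh(Z'\mid c_k)-h(Z\mid Z',c).
\end{aligned} \tag{10}
$$

By (8) and the entropy power inequality, $h(Z')\ge\frac m2\ln(2\pi e\,y^2\sigma^2)-o(m)$. Define

$$
\kappa=\frac{y^2}{y^2+J},\qquad v_1=\frac{y^2\sigma^2}{\tau}=\frac{y^3}{(y-1)(y^2+J)},\qquad v_0=\frac{ts}{y^2}=\frac{y^2+J}{y(y+J)^2},
$$

$$
\beta=\frac K{y+J},\qquad\gamma=\frac{v_0}{\sigma^2},\qquad\omega=\beta+\gamma-1=\frac{J(y-1)}{y^2(y+J)} .
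$$

Apply (6) to $h(Z'\mid c_k)$ with estimator $\kappa u_k$ and variance $v_1$. Apply it to $h(Z\mid Z',c)$ with estimator $\gamma Z'+\beta\bar u$ and variance $v_0$. After multiplying (10) by $2/m$, the logarithms of the variances sum to

$$
(K-1)\ln(y^2\sigma^2)+\ln t+\ln\sigma^2-K\ln v_1-\ln v_0=K\ln\tau-\ln s=2K\varphi .
$$

Therefore

$$
\frac{2K\ln C}m\ge2K\varphi+K+1-\Xi-o(1), \tag{11}
$$

where

$$
\Xi=\sum_k\frac{\mathbb E\|G+(1-\kappa)Z+\kappa r_k\|^2}{mv_1}+\frac{\mathbb E\|\gamma G+\omega Z-\beta\bar r\|^2}{mv_0}.
$$

*Expanding $\Xi$.* The noise $G$ is independent of $Z$ and the residuals. The terms in $\mathbb E\,Z^T\bar r$ cancel, because

$$
\frac{K\kappa(1-\kappa)}{v_1}=\frac{KJ(y-1)}{y(y^2+J)}=\frac{\omega\beta}{v_0}.
$$

Next, $\kappa^2/v_1=\kappa(1-1/y)$ and $\beta^2/v_0=K^2\kappa/y$. By (9), the terms quadratic in the residuals sum to $K\kappa\cdot\mathrm{err}$.

For the remaining terms, use $\mathbb E\|Z\|^2\le tm$ and the identities

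$$
\frac{\sigma^2+(1-\kappa)^2t}{v_1}=\xi,\qquad\frac{\gamma^2\sigma^2+\omega^2t}{v_0}=(y-1)\xi,\qquad\text{where }\xi=\frac{y^2+2J+J^2}{(y+J)(y^2+J)} .
$$

These terms total at most $(y+J)\xi=K+1-K\kappa$. So (11) becomes

$$
\frac{2\ln C}m\ge2\varphi+\kappa\,(1-\mathrm{err})-o(1).
$$

Since $\ln C\le Rl\le m\varphi$, we conclude that $\mathrm{err}\ge1-o(1)$. ∎

### 7.3 Centroid codes - proof of Theorem 4.2

Use the repeated database with $m=\lceil l\min(1,4R)\rceil$ and $\lambda=l/m$, which is balanced. Use only the queries $(v,\dots,v)/\sqrt K$. A centroid code has $u_k=\mathbb E[Z^\circ\mid c_k]=\mathbb E[Z\mid c_k]$. By orthogonality, (7) and (8),

$$
\mathbb E\,Z^Tr_k=\mathbb E\|r_k\|^2\ge(1-o(1))\,m\lambda e^{-2R\lambda}.
$$

Averaging over $k$ and applying Cauchy–Schwarz gives

$$
\mathrm{err}=\frac Km\mathbb E\|\bar r\|^2\ge\frac{K(\mathbb E\,Z^T\bar r)^2}{m^2\lambda}\ge(1-o(1))\,K\lambda e^{-4R\lambda}.
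$$

As $\lambda\to\max(1,1/(4R))$, the right side tends to $KV_1(2R)$.

For the upper bound, let $\Sigma_{\mathbf Q}^{(k)}$ be the $k$th diagonal block of $\Sigma_{\mathbf Q}$. Solve the *k-Means* problem with this weight matrix optimally in block $k$, using cell means as quantizers. The block error is at most $\operatorname{tr}\Sigma_{\mathbf Q}^{(k)}\cdot D(1,l,C)$. By Cauchy–Schwarz, the total error is at most $K$ times the sum of the block errors, hence at most $K\,D(1,l,C)$. Theorem 4.1 completes the proof. ∎

### 7.4 Rotations - proof of Theorem 4.3

**Part (a).** The lower bound is Sec. 7.2 with one block of length $d$.

For the upper bound, choose $t_0>0$ with $\bar\varphi_1(t_0)<R$, and scale so that $\|x\|^2\le t_0d$. Put $t_*=\max(t_0,e)$, $\mu=(t_*-1)/t_*^2$ and $t_{\min}=1/(1-\mu)$. For $t\in[t_{\min},\infty]$, define

$$
a(t)=1-\frac1t,\qquad\rho(t)=\frac\mu{a(t)}-1-\ln\frac\mu{a(t)} .
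$$

Then $\rho(t_{\min})=0$ and $\rho(\infty)<\infty$. We claim that

$$
\rho(\max(t,t_{\min}))\le\ln t_*-1+t/t_*^2\qquad\text{for all }t\ge0. \tag{12}
$$

For $t\le t_{\min}$ this is clear. For larger $t$, the derivative of $\rho(t)-t/t_*^2$ has the sign of

$$
t_*^2\big((1-\mu)t-1\big)-t(t-1)^2 .
$$

This expression is concave for $t\ge1$ and negative at $t_{\min}$. It vanishes at $t_*$, with derivative $3t_*-2t_*^2<0$. Thus $\rho(t)-t/t_*^2$ is largest at $t_{\min}$ or at $t_*$. Its value is negative at the first point and is $\ln t_*-1\ge0$ at the second. This proves (12).

*The rotation.* Let $g=\lfloor\sqrt l\rfloor$ and write $l=g_1+g+\dots+g$ with $g\le g_1<2g$. Order the eigenvectors of $\Sigma$ by decreasing eigenvalue, and cut them into groups of sizes $Kg_1,Kg,\dots,Kg$. Apply a uniformly random rotation within each group, and deal its coordinates equally among the $K$ blocks.

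Fix $\delta>0$. For any $x$, concentration on the sphere and a union bound give $\|x^{(k)}\|^2\le(1+\delta)t_0l$ for all $k$, except with probability at most $de^{-c\sqrt l}$. Fix rotations for which at most this fraction of $X$ is exceptional. Quantize the exceptional vectors by zero, which adds $o(1)$ to $\|M\|$.

*The channel.* For a coordinate $j$ outside the first group, let $\lambda_j$ be the largest eigenvalue in its group. It is at most the average eigenvalue of the preceding group. So within any block, these $\lambda_j$ sum to at most $\operatorname{tr}\Sigma/K\le t_0l$. In the first group set $\lambda_j=\infty$. Put $\hat\lambda_j=\max(\lambda_j,t_{\min})$ and

$$
A=N=\operatorname{diag}\big(a(\hat\lambda_j)\big),\qquad T=A^2/\mu .
$$

The rotated $\Sigma$ is block diagonal with respect to the groups. Hence

$$
(I-A)\Sigma(I-A)+N\preceq\operatorname{diag}(1/\hat\lambda_j)+N=I .
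$$

The divergences are now additive over blocks. For a non-exceptional $x$, (12) gives

$$
\mathrm{KL}_{\{k\}}(x)=\frac12\sum_{j\in\text{block }k}\big(\mu x_j^2+\rho(\hat\lambda_j)\big)\le\frac l2\Big(\ln t_*-1+\frac{t_0}{t_*}+\delta\mu t_0\Big)+o(l).
$$

Here $\frac12(\ln t_*-1+t_0/t_*)=\bar\varphi_1(t_0)<R$. For small $\delta$, Lemma 7.1 therefore applies at a rate below $R$, which leaves room for the zero quantizer. It gives $\|M\|\le1+\delta+o(1)$. Undo the scaling, let $\delta\to0$, and let $t_0$ increase to $1/V_1(R)$.

**Part (b).** Fix an integer $2\le L\le K$ and a weight $p\in(0,1]$. Take $m=Ll$ and $\lambda=K/L$ in (8). For a $d\times m$ matrix $F_0$ with orthonormal columns, let the database be $F_0Z^\circ$. With probability $p$ the query is a uniform unit vector in the range of $F_0$. Otherwise it is a uniform unit vector in $\mathbb R^d$.

If $F_0$ is uniformly random, so is $F=OF_0$. Each block row $F_k$ then has the law of $(\Gamma\Gamma^T)^{-1/2}\Gamma_1$, where $\Gamma$ is an $l\times d$ standard Gaussian matrix and $\Gamma_1$ consists of its first $m$ columns. For $n\ge l$, the singular values of an $l\times n$ standard Gaussian matrix lie within $\sqrt l+u$ of $\sqrt n$, with probability at least $1-2e^{-u^2/2}$ [22]. So with probability $1-o(1)$, for all $k$,

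$$
\lambda F_kF_k^T\succeq(\nu-o(1))I,\qquad\nu=\Big(\frac{1-L^{-1/2}}{1+K^{-1/2}}\Big)^2\ge\frac1{35}.
$$

By averaging, we may fix $F_0$ so that this holds with probability $1-o(1)$ over $O$ alone.

Let $x=FZ$. By (8) and subadditivity of entropy, every $l$-dimensional orthogonal projection of $Z$ has entropy at least $\frac l2\ln(2\pi e\lambda)-o(l)$. Hence $h(x^{(k)})\ge\frac l2\ln(2\pi e\nu)-o(l)$. With $\varepsilon=e^{-2R}$, applying (7) to each block gives

$$
\frac1d\,\mathbb E\|x-\alpha u_x\|^2\ge\nu\varepsilon-o(1)\qquad\text{for every real }\alpha. \tag{13}
$$

Put $r=x-u_x$, $\Delta=\mathbb E\|r\|^2/d$, $\Delta_F=\mathbb E\|F^Tr\|^2/m$ and $\zeta=\mathbb E\,x^Tr/d$. Then

$$
\mathrm{err}=p\Delta_F+(1-p)\Delta,\qquad\zeta^2\le\Delta_FL/K,
$$

where the inequality is Cauchy–Schwarz.

For general codes, take $L=\lceil K^{2/5}\rceil$ and $p=K^{-1/5}$. We may assume $\mathrm{err}\le V_\infty(R)$. Then $|\zeta|$ and $1-\nu$ are at most $K^{-1/5}$ times a constant depending on $R$. With $\alpha=1-\varepsilon$, (13) gives

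$$
\varepsilon^2+2\varepsilon(1-\varepsilon)\zeta+(1-\varepsilon)^2\Delta\ge\nu\varepsilon-o(1).
$$

Since $V_\infty(R)=\varepsilon/(1-\varepsilon)$, it follows that $\mathrm{err}\ge(1-p)\Delta\ge V_\infty(R)-c_RK^{-1/5}-o(1)$.

For centroid codes, take $L=2$ and $p=1$. Orthogonality gives $\zeta=\Delta$, and (13) with $\alpha=1$ gives $\Delta\ge\nu\varepsilon-o(1)$. Thus $\mathrm{err}=\Delta_F\ge K\nu^2\varepsilon^2/2-o(1)$. ∎

### 7.5 Many blocks - proof of Theorem 4.4

Given $X$ and $\mathbf Q$, choose in each block a nearly optimal pointwise unbiased random code for the weight matrix $\Sigma_{\mathbf Q}^{(k)}$. Draw these codes independently. For each $x$, the cross terms then have mean zero. The expected error is therefore at most $\sum_k\operatorname{tr}\Sigma_{\mathbf Q}^{(k)}\cdot(D_{\rm unb}+\delta)=D_{\rm unb}+\delta$, for any $\delta>0$. Some outcome does at least as well, so $D(K,l,C)\le D_{\rm unb}(l,C)$.

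Conversely, let $D_0=\liminf_KD(K,l,C)$, which we may assume finite. Fix a balanced one-block database of $n$ vectors and a one-block query $v$ with $\mathbb E\|v\|^2=1$. Write $|z|^2=\mathbb E(v^Tz)^2$.

Repeat each database vector in all $K$ blocks. With probability $K^{-1/2}$ use the query $(v,\dots,v)/\sqrt K$, and otherwise place $v$ in a random block. Along a subsequence of $K$, there are product codes with

$$
\sqrt K\,\mathbb E_x|x-\bar u_x|^2+\frac{1-K^{-1/2}}K\sum_k\mathbb E_x|x-u_x^{(k)}|^2\le D_0+o(1),
$$

where $\bar u_x=\frac1K\sum_ku_x^{(k)}$. In particular, $\mathbb E_x|x-\bar u_x|^2\to0$.

Fix $\eta\in(0,1)$ and put $z_x=x+\frac{1-\eta}\eta(x-\bar u_x)$. Define a random one-block code as follows.

- With probability $1-\eta$, use the code of a uniformly random block.
- With probability $\eta$, choose a uniformly random database vector $x_0$. Quantize it by $nz_{x_0}$, and quantize all other vectors by 0.

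The second option uses at most $2\le C$ quantizers. The mean quantizer of $x$ is $(1-\eta)\bar u_x+\eta z_x=x$, so the code is pointwise unbiased.

The first option has error at most $D_0+o(1)$. The second has error at most $3\,\mathbb E_x|x|^2+2n\,\mathbb E_x|z_x|^2\le5nl+o(1)$. Letting $K\to\infty$ and then $\eta\to0$ shows that the infimum of the unbiased error on this instance is at most $D_0$. Hence $D_{\rm unb}(l,C)\le D_0$. ∎
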